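# An Exponential Separation Between Guided DDPM and Guided DDIM for Reaching the Data Support

Claude

*Autonomous unpublished manuscript*

## Abstract

A guided diffusion sampler should return points near the support of the requested class, even when its steps are too coarse to follow the underlying continuous-time process. Cao, Wu and Chandramoorthy proved this for DDIM and DDPM when the classes are disjoint convex bodies and the step size is below a data-dependent threshold. They conjectured that convexity can be removed.

We show that without convexity the two samplers behave very differently. At guidance strength $\gamma$, DDPM converges to every compact class support when its relative step size is a constant below $2/(2\gamma-1)$, and this threshold is sharp. On a broad family of distributions in $\mathbb R^d$, it comes within distance $\varepsilon$ of the support in $O(\gamma\log(\gamma d/\varepsilon))$ steps. On the same family, for every $\gamma>1$, DDIM with exact scores needs $\Omega(d^{1/6})$ steps to come within a fixed constant distance, under every schedule that at most halves the noise level per step. We also give a class made of four cubes that guided DDIM misses with positive probability on arbitrarily fine grids. This disproves the conjecture for discretized DDIM.

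## 1 Introduction

*Diffusion models* turn noise into data by repeated partial denoising. The two standard samplers are DDPM [12], which injects fresh noise at every step, and DDIM [20], which is deterministic. For conditional generation both are combined with *guidance* [9, 13], which extrapolates from the unconditional denoiser past the conditional one.

These samplers are routinely run for a few dozen steps in thousands of dimensions. Without structural assumptions, known guarantees in total variation or KL divergence need polynomially many steps in the dimension [3, 7]. A weaker requirement is *robustness of support* [6]: the output should be close to some valid data point, even if its law is distorted.

Cao, Wu and Chandramoorthy [5] established this property for guided DDIM and DDPM. Their discrete-time theorems keep the relative step size fixed while the noise level tends to zero, so they address the regime in which discretization error does not vanish. They assume that the classes are supported on disjoint convex bodies and that the target density is bounded below. Their admissible step size depends on the data in an unspecified way. From experiments, they conjecture that convergence persists for non-convex supports under mild regularity assumptions. This leads to our question:

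> *How many steps does guidance need to reach a non-convex support, and does the answer depend on the sampler?*

### 1.1 Main contributions

- **Guided DDIM needs polynomially many steps.** For every $\gamma>1$ and every schedule of at most $c\,d^{1/6}$ steps that at most halves the noise level per step, we construct data on which guided DDIM ends at constant distance from the support with probability $0.99$ (Theorem 3.1). The scores are exact and the target class has probability at least $1/2$.

- **Guided DDPM needs logarithmically many.** On the same family of distributions, $O(\gamma\log(\gamma d/\varepsilon))$ steps suffice (Theorem 4.1 and Corollary 4.2). No convexity, smoothness, density or separation of classes is assumed. Without guidance, a finite second moment is enough (Theorem 4.4).

- **The conjecture of [5] in discrete time.** For DDIM it fails for a union of four cubes, on an open set of initial points (Theorem 3.3). For DDPM with relative step sizes bounded below, it holds for every compact support, and we find the sharp data-independent threshold on the step size (Theorem 4.3).

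The failure of convergence needs guidance and determinism together. Unguided DDIM converges from almost every initial point (Proposition 3.4), and an inverse-polynomial amount of injected noise repairs guided DDIM (Remark 4.5).

### 1.2 Related works

**Support of guided samples.** Besides [5], the closest results are those of Chidambaram et al. [8] for one-dimensional mixtures and of Cai, Su and Wang [4]. The latter prove attraction to a neighborhood of a possibly non-convex cluster under local conditions, also for Euler steps. Zhang [24] analyzes guided DDIM for Gaussian data and finds the stability threshold $2/\gamma$ in our notation. The threshold for arbitrary data is strictly smaller when $\gamma>1$. The law of the continuous guided flow is studied in [14].

**Geometry of unguided samplers.** Convergence to the support in continuous time is studied in [17, 19, 22]. Permenter and Yuan [18] view DDIM as inexact gradient descent on the squared distance. They obtain geometric convergence by assuming that the denoiser approximates the projection with bounded relative error, and we borrow this error model. The exact denoiser can violate their assumption near points that have several nearest data points. These points are our main concern.

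Ashiq et al. [2] show for Gaussian mixtures that DDIM can become stuck between two modes, and that the noise of DDPM helps it escape. Zhao et al. [25] quantify the off-support mass of few-step unguided samplers. They also use Stein's identity for the posterior variance to build a test for off-support samples. Our Lemma A.2 uses the same identity, applied to the sampler's own noise. A similar use of Gaussian smoothing is standard in online learning [1].

**Lower bounds and saddle points.** Xun and Price [23] prove a $\widetilde\Omega(\sqrt d)$ query lower bound for sampling with approximate scores, using planted instances. We also plant a hidden component, but our scores are exact and only proximity to the support is requested. Our results have an analogue in non-convex optimization. Gradient descent avoids strict saddles from almost every start [16] but can be exponentially slow [10], while perturbed gradient descent is fast [15].

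### 1.3 Organization

Section 2 defines the samplers. Sections 3 and 4 state the results for DDIM and DDPM and explain the ideas behind them. Section 5 lists open questions. The proofs are in the appendices.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm and $B(y,r)$ for the closed ball. For a random variable or vector, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The $i$-th coordinate of $z$ is $z^{(i)}$.

## 2 Background

### 2.1 Denoisers and guidance

Let $\nu$ be a finite nonzero measure on $\mathbb R^d$. Its posterior at a point $z$ and noise level $\sigma$ is the probability measure proportional to $e^{-|z-y|^2/2\sigma^2}\nu(dy)$. Write $m_{\nu,\sigma}(z)$ for the posterior mean and $S_{\nu,\sigma}(z)$ for the trace of the posterior covariance. That covariance equals $\sigma^2\nabla m_{\nu,\sigma}(z)$.

Let $p$ be the data law, $q$ the law of the target class, and $w>0$ the probability of that class. Put $\mu=wq$, so that $\mu\le p$, and let $K=\operatorname{supp}q$. Except in Theorem 4.4, **we assume that $K$ is compact**. For $\gamma\ge1$ the guided denoiser is
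$$M_\sigma=\gamma\,m_{\mu,\sigma}-(\gamma-1)\,m_{p,\sigma}.$$
The guided score is $(M_\sigma(z)-z)/\sigma^2$. With exact scores, classifier guidance and classifier-free guidance both give this field.

Two quantities measure how thinly $\mu$ covers $K$:
$$H(r)=\sup_{y\in K}\log\frac1{\mu(B(y,r))},\qquad b(\sigma)=\inf_{r>0}\Big\{r+\sigma\sqrt{2H(r)}\Big\}.$$
Covering $K$ by finitely many balls of radius $r/2$ centered in $K$ shows that $H(r)<\infty$. Hence $b(\sigma)\downarrow0$ as $\sigma\downarrow0$.

We compare the two samplers on the following family.

**Definition 2.1.** $\mathcal P_d$ consists of the pairs $(p,\mu)$ on $\mathbb R^d$ such that $w\ge1/2$, $\operatorname{supp}p\subseteq B(0,7\sqrt d)$, and $\mu(B(y,r))\ge(r/d)^d$ for all $y\in K$ and $r\in(0,1]$.

For large $d$, the uniform law on $[-1,1]^d$ satisfies both the radius bound and the mass bound.

### 2.2 The samplers

Given noise levels $\sigma_0>\sigma_1>\cdots>0$, all samplers in this paper have the form
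$$z_{k+1}=z_k+a_k\big(M_{\sigma_k}(z_k)-z_k\big)+\tau_k\xi_k,\tag{1}$$
where the $\xi_k\sim\mathcal N(0,I_d)$ are independent of each other and of $z_0$. We call $a_k>0$ the relative step size. The standard choices are
$$\text{DDIM: }\ a_k=1-\frac{\sigma_{k+1}}{\sigma_k},\ \ \tau_k=0;\qquad\text{DDPM: }\ a_k=1-\frac{\sigma_{k+1}^2}{\sigma_k^2},\ \ \tau_k=\sigma_{k+1}\sqrt{a_k}.\tag{2}$$

The exponential integrators of [5] use a grid $t_k\uparrow T$ whose increments $\Delta_k=t_{k+1}-t_k$ satisfy
$$\Delta_k\le\kappa\min\{1,T-t_{k+1}\}\tag{3}$$
for some $\kappa\in(0,1)$. After the $k$-th iterate is multiplied by $e^{T-t_k}$, their deterministic scheme becomes (1) with
$$\sigma_k^2=e^{2(T-t_k)}-1,\qquad a_k=\frac{1-e^{-\Delta_k}}{1-e^{-2(T-t_k)}},\qquad\tau_k=0.\tag{4}$$
Their stochastic scheme has twice this $a_k$, and $\tau_k^2=\sigma_k^2-\sigma_{k+1}^2$.

## 3 Results for DDIM

### 3.1 Summary of main results

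**Theorem 3.1.** *For every $\gamma>1$ there are constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $N\le c\,d^{1/6}$. Let $\sigma_0>\cdots>\sigma_N$ satisfy $\sigma_0\ge1$ and $\sigma_{k+1}\ge\sigma_k/2$. Then there is a pair $(p,\mu)\in\mathcal P_d$ for which guided DDIM (2), started from $z_0\sim\mathcal N(0,\sigma_0^2I_d)$, satisfies*
$$\mathbb P\Big(\operatorname{dist}(z_N,K)\ge\frac{\gamma-1}4\Big)\ge0.99.$$

*Proof.* See Appendix B.1.

**Remark 3.2.** There is no upper bound on $\sigma_0$, so the failure is not caused by a poor initialization. The final noise level may be as small as $2^{-N}$. By Corollary 4.2 and Markov's inequality, guided DDPM makes the same probability at most $0.01$ for every pair in $\mathcal P_d$. It does so in $O_\gamma(\log d)$ steps, on a single schedule that Theorem 3.1 covers.

The data in Theorem 3.1 depend on the schedule. In [5] the data are fixed first, and convergence is proved for all grids satisfying (3) with $\kappa$ small enough. That statement also fails without convexity.

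**Theorem 3.3.** *For every $\gamma>1$ there is a law $p$ on $\mathbb R^3$, uniform on eight disjoint cubes of which four form the target class, with the following property. For every $T>0$ and $\kappa\in(0,1)$ there are a grid $t_k\uparrow T$ satisfying (3) and a nonempty open set of initial points from which the scheme (4) has*
$$\liminf_{k\to\infty}\operatorname{dist}(z_k,K)\ge2.$$
*The same holds for DDIM (2), for schedules $\sigma_k\downarrow0$ with $\sup_ka_k$ arbitrarily small.*

*Proof.* See Appendix B.2.

If the other four cubes are given separate labels, this example satisfies every assumption of [5] except convexity of the target support. An open set has positive Gaussian measure, so discarding a null set of initial points does not restore convergence. Without guidance it does.

**Proposition 3.4.** *Let $\gamma=1$, $\tau_k=0$, $\sigma_k\downarrow0$, $a_k\le1/2$ and $\sum_ka_k=\infty$. Then $\operatorname{dist}(z_k,K)\to0$ for Lebesgue-almost every $z_0$.*

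*Proof.* See Appendix B.3.

### 3.2 Intuition: guidance can erase the initial noise

The midpoint between two data points is an unstable equilibrium. A deterministic sampler can leave it only by using randomness inherited from $z_0$. The Jacobian of one step is
$$(1-a)I+a\gamma\nabla m_{\mu,\sigma}-a(\gamma-1)\nabla m_{p,\sigma},$$
and both gradients are positive semidefinite. For $\gamma=1$ the Jacobian is at least $(1-a)I$. For $\gamma>1$ it can be singular.

We choose the competing class so that one step sends a coordinate of nearly every trajectory to zero, up to an exponentially small error. The trajectories then remain between two target points for polynomially many steps.

This requires the sampler to be in a region that is exponentially unlikely under the noised class law. In high dimension, discretization error puts it there. On Gaussian data, $N$ steps of DDIM lose at least an order $1/N$ fraction of the variance. When $d$ is a large power of $N$, this loss makes a hidden Gaussian component of slightly smaller variance dominate the posterior, despite its exponentially small weight. We place the trap inside that component.

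## 4 Results for DDPM

### 4.1 Summary of main results

Our basic estimate covers every sampler of the form (1) with positive noise. It also allows $M_{\sigma_k}(z_k)$ to be replaced by $M_{\sigma_k}(z_k)+e_k$, where the error $e_k$ is any measurable function of $z_0,\xi_0,\dots,\xi_{k-1}$. Put $r_k=\|\operatorname{dist}(z_k,K)\|_2$.

**Theorem 4.1.** *Let $\gamma\ge1$, $r_0<\infty$ and $\tau_k>0$. Suppose $\|e_k\|_2\le\theta r_k+\varepsilon_k$ for all $k$, where $\theta,\varepsilon_k\ge0$. Define*
$$\lambda(a)=\max\{1-a,\ (2\gamma-1)a-1\}.$$
*If $k\ge1$, $c>0$ and $\lambda(a_k)+\theta a_k\le1-2c$, then*
$$r_{k+1}\le(1-c)\,r_k+b(\sigma_k)+a_k\varepsilon_k+\sqrt d\,\Big(\sigma_k+\tau_k+\frac{\sigma_k^2}{4c\,\tau_{k-1}}\Big).\tag{5}$$

*Proof.* See Appendix C.1.

The contraction factor in (5) depends neither on the data nor on the dimension.

**Corollary 4.2.** *Let $K\subseteq B(0,R)$, $\sigma_0\ge1$ and $\varepsilon\in(0,1]$. Run guided DDPM (2) with $a_k=1/(2\gamma)$ from $z_0\sim\mathcal N(0,\sigma_0^2I_d)$, with errors $\|e_k\|_2\le r_k/2$. There is an absolute constant $C$ such that $r_N\le\varepsilon$ whenever*
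$$N\ge C\gamma\log\frac{2\gamma\big(R+\sigma_0\sqrt{d+H(\varepsilon/16\gamma)}\big)}{\varepsilon}.$$
*In particular, if $\sigma_0\le d^{O(1)}$, then $O(\gamma\log(2\gamma d/\varepsilon))$ steps suffice on $\mathcal P_d$.*

*Proof.* See Appendix C.1.

Since $H$ is already a logarithm, the class probability and the masses of small balls enter the step count only doubly logarithmically.

The restriction $\lambda(a)<1$ means $0<a<2/(2\gamma-1)$. The next theorem shows that this range is sharp.

**Theorem 4.3.** *Consider (1) with exact denoisers and any fixed $z_0$. Assume $\tau_k>0$ and $\sum_{k\ge1}(\sigma_k+\tau_k+\sigma_k^2/\tau_{k-1})<\infty$.*

1. *If $0<\liminf a_k\le\limsup a_k<2/(2\gamma-1)$, then $\operatorname{dist}(z_k,K)\to0$ almost surely, for every pair $(p,\mu)$.*
2. *If $a_k\to a\in(2/(2\gamma-1),2)$, then there is an equal mixture of uniform laws on three disjoint intervals, one of them the target, for which $\liminf_k\operatorname{dist}(z_k,K)\ge1/2$ with positive probability.*

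*Proof.* See Appendix C.2.

For the stochastic integrator of [5], suppose that $\Delta_k/(T-t_{k+1})$ eventually lies in $[\kappa',\kappa]$ with $\kappa'>0$. Then the summability condition holds and $a_k\sim\Delta_k/(T-t_k)$. Theorem 4.3 gives convergence for all compact supports whenever $\kappa(2\gamma-3)<2$. It gives a counterexample whenever $\kappa(2\gamma-3)>2$.

Without guidance, neither compactness nor the function $H$ is needed.

**Theorem 4.4.** *Let $Y\sim p$ have a finite second moment, and take $\mu=p$. Run DDPM (2) with a constant step size $a\le1/2$ from $z_0\sim\mathcal N(0,\sigma_0^2I_d)$. Then*
$$\mathbb E\operatorname{dist}(z_N,\operatorname{supp}p)^2\le(1-a)^N\Big(\mathbb E|Y|^2+(3N+1)\,d\,\sigma_0^2\Big).$$

*Proof.* See Appendix C.3.

**Remark 4.5.** Very little noise is needed. Take the DDIM drift with $a_k=1/(2\gamma)$ and add noise $\tau_k=d^{-10}\sigma_{k+1}$. The last term of (5) grows by a polynomial factor in $d$. The proof of Corollary 4.2 then still gives $O(\gamma\log(2\gamma d/\varepsilon))$ steps on $\mathcal P_d$.

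### 4.2 Intuition: noise makes the denoiser act as a projection

The drift in (1) satisfies
$$z+a(M_\sigma-z)-m_{\mu,\sigma}=(1-a\gamma)(z-m_{\mu,\sigma})+a(\gamma-1)(z-m_{p,\sigma}).\tag{6}$$
Since $\mu\le p$, both differences on the right have length at most $\operatorname{dist}(z,K)+b(\sigma)$. This is a general form of the observation in [5] that attraction to the target outweighs repulsion from the other classes. One step therefore lands within about $\lambda(a)\operatorname{dist}(z,K)$ of $m_{\mu,\sigma}(z)$.

For convex $K$, that point lies in $K$. In general it lies within $\sqrt{S_{\mu,\sigma}(z)}$ of $K$, and this quantity can be as large as $\operatorname{dist}(z,K)$.

However, $S_{\mu,\sigma}$ is $\sigma^2$ times the divergence of $m_{\mu,\sigma}$. Integrating by parts against the noise of the *previous* step shows that the mean of $S_{\mu,\sigma}$ is at most linear in the distance, with a coefficient of order $\sigma^2\sqrt d/\tau$. So $\sqrt S$ is negligible until the distance is comparable to that coefficient. The argument never compares the law of $z_k$ with the forward process, which is why it allows large steps.

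## 5 Discussion

Beyond convex supports, injected noise changes the worst-case number of guided steps from polynomial to logarithmic in the dimension. Our results concern distance to the support and do not assert that the output law is accurate. The hard instances for DDIM are finely tuned, as Remark 4.5 indicates, and we do not claim that typical data behave like them.

- **Unguided DDIM.** Proposition 3.4 has no rate. We do not know whether polylogarithmically many steps suffice on $\mathcal P_d$. We have also not optimized the exponent $1/6$ in Theorem 3.1.
- **Irregular grids.** Theorem 4.3 needs relative step sizes bounded below. Condition (3) also permits grids that mix large steps with extremely small ones. Guided DDPM on such grids remains open for non-convex supports.
- **Training error.** Theorem 4.1 measures errors under the law of the sampler. It does not address errors controlled only under the forward process.

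## A Technical lemmas

In this section $\nu$ is a nonzero measure of mass at most one, and
$$U_{\nu,\sigma}(z)=-2\sigma^2\log\int e^{-|z-y|^2/2\sigma^2}\,\nu(dy).$$
The first lemma is an application of the Gibbs variational principle [11].

**Lemma A.1.** *Write $m=m_{\nu,\sigma}(z)$ and $S=S_{\nu,\sigma}(z)$. Then*
$$\operatorname{dist}(z,\operatorname{supp}\nu)^2\le|m-z|^2+S\le U_{\nu,\sigma}(z).\tag{7}$$
*For all $z'$ and $\sigma'>0$,*
$$U_{\nu,\sigma'}(z')\le|z'-m|^2+S+\frac{\sigma'^2}{\sigma^2}\Big(U_{\nu,\sigma}(z)-|m-z|^2-S\Big).\tag{8}$$
*If $\nu\ge\mu$, then*
$$U_{\nu,\sigma}(z)\le\big(\operatorname{dist}(z,K)+b(\sigma)\big)^2.\tag{9}$$

*Proof.* Let $\pi_*$ be the posterior at $(z,\sigma)$. For every probability measure $\pi\ll\nu$ with a finite second moment,
$$\int|y-z|^2\,\pi(dy)+2\sigma^2\,\mathrm{KL}(\pi\|\nu)=U_{\nu,\sigma}(z)+2\sigma^2\,\mathrm{KL}(\pi\|\pi_*).\tag{10}$$
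Here $\mathrm{KL}(\pi\|\nu)\ge0$ because $\nu$ has mass at most one. For $\pi=\pi_*$ the integral equals $|m-z|^2+S$, which gives (7). Applying (10) at $(z',\sigma')$ with the same $\pi$ gives (8).

For (9), restrict the integral defining $U$ to a ball of radius $r$ around a point of $K$ nearest to $z$. This gives $U_{\nu,\sigma}(z)\le(\operatorname{dist}(z,K)+r)^2+2\sigma^2H(r)$. Take square roots and minimize over $r$. ∎

**Lemma A.2.** *Let $Z=X+\tau\xi$, where $\tau>0$, $X$ is square integrable, and $\xi\sim\mathcal N(0,I_d)$ is independent of $X$. Then*
$$\mathbb E\,S_{\nu,\sigma}(Z)\le\sigma^2d+\frac{\sigma^2\sqrt d}{\tau}\,\|m_{\nu,\sigma}(Z)-Z\|_2.$$

*Proof.* Put $f(z)=m_{\nu,\sigma}(z)-z$, so that $S_{\nu,\sigma}=\sigma^2(d+\operatorname{div}f)$. Restricting the integral defining $U$ to a ball of positive mass shows that $U$ grows at most quadratically. By (7), $f$ and $\nabla f$ grow at most polynomially. Stein's identity [21], applied conditionally on $X$, gives $\mathbb E\operatorname{div}f(Z)=\tau^{-1}\mathbb E\langle\xi,f(Z)\rangle$. Now apply Cauchy–Schwarz. ∎

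**Lemma A.3.** *For all $z$, $a>0$ and $\gamma\ge1$,*
$$\operatorname{dist}\big(z+a(M_\sigma(z)-z),K\big)\le\lambda(a)\big(\operatorname{dist}(z,K)+b(\sigma)\big)+\sqrt{S_{\mu,\sigma}(z)}.$$

*Proof.* By (7) and (9), both $|z-m_{\mu,\sigma}(z)|$ and $|z-m_{p,\sigma}(z)|$ are at most $\operatorname{dist}(z,K)+b(\sigma)$. Insert these bounds in (6), and note that $|1-a\gamma|+a(\gamma-1)=\lambda(a)$. The posterior of $\mu$ is supported on $K$, so $\operatorname{dist}(m_{\mu,\sigma}(z),K)^2\le S_{\mu,\sigma}(z)$. ∎

**Lemma A.4.** *Suppose $p$ and $\mu$ are invariant under $y^{(i)}\mapsto-y^{(i)}$, and $|y^{(i)}|\le R$ on $\operatorname{supp}p$. Then $|M^{(i)}_\sigma(z)|\le2\gamma R^2\sigma^{-2}|z^{(i)}|$.*

*Proof.* By symmetry, $m^{(i)}_{\mu,\sigma}$ and $m^{(i)}_{p,\sigma}$ vanish when $z^{(i)}=0$. Their derivatives in $z^{(i)}$ are posterior variances divided by $\sigma^2$, so they lie in $[0,R^2/\sigma^2]$. ∎

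## B Proofs for guided DDIM

### B.1 Proof of Theorem 3.1

**Step 0: parameters.** Put $\beta=\gamma-1$ and $\eta=1/100$, and define
$$c_1=\min\Big\{1,\frac{\eta\gamma}{32},\frac{\beta\eta^2}8\Big\},\qquad A=\frac{24}{c_1},$$
$$C_1=8\gamma^3+1,\qquad D^2=\max\Big\{1,\frac{4(C_1+1)}{\beta^2}\Big\},\qquad C_2=8\gamma^3D^2+1.$$
Let $c=(2400\,C_2A)^{-1/6}$ and
$$L=c\,d^{1/6}\ge N,\qquad n=AL^3,\qquad m=d-2,\qquad\delta=\frac1{6L},\qquad\Gamma=\frac m{576L^3}.$$
Both $n$ and $\Gamma$ are of order $\sqrt d$, and $\Gamma\ge2C_2n$. Asymptotic notation refers to $d\to\infty$ with $\gamma$ fixed, and is uniform over schedules. We assume throughout that $d$ is large.

Write $s_k=1/\sigma_k$, so that $s_0\le1$ and $s_{k+1}\le2s_k$. If $s_N<\sqrt n$, take $p=\mu$ to be the point mass at the origin. Then $z_N\sim\mathcal N(0,\sigma_N^2I_d)$, so $|z_N|\to\infty$ in probability and we are done. From now on assume $s_N\ge\sqrt n$.

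The first $s_k$ that is at least $\sqrt n/4$ is at most $\sqrt n/2$. The sequence then reaches $\sqrt n$ in at most $L$ steps. Hence there is $j<N$ with
$$\frac{\sqrt n}4\le s_j<\sqrt n,\qquad\Delta:=s_{j+1}-s_j\ge\frac{\sqrt n}{2L}.$$
Put $\Lambda=s_j\Delta$. Then $\Delta\to\infty$, $\Delta\le s_j$, and
$$AL^2/8\le\Lambda\le s_j^2\le n.\tag{11}$$
Step $j$ is the step that will erase the first coordinate.

**Step 1: the variance lost on Gaussian data.** For data $\mathcal N(0,VI_m)$, the $k$-th DDIM step is
$$v\mapsto\frac{V+\sigma_k\sigma_{k+1}}{V+\sigma_k^2}\,v.\tag{12}$$
The multiplier lies in $[0,1]$. The step multiplies the normalized squared radius $|v|^2/(V+\sigma^2)$ by
$$\frac{(V+\sigma_k\sigma_{k+1})^2}{(V+\sigma_k^2)(V+\sigma_{k+1}^2)}\le1.\tag{13}$$
For $V=1$ this factor is $\cos^2(\phi_{k+1}-\phi_k)$, where $\phi_k=\arctan s_k$. Put $\phi_{-1}=0$ and $\Pi_k=\prod_{l=0}^k\cos^2(\phi_l-\phi_{l-1})$. If $v_0=\sigma_0\zeta$, then the iterates of (12) with $V=1$ satisfy $|v_k|^2/(1+\sigma_k^2)=\Pi_k|\zeta|^2$.

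At noise level $\sigma_k$, the log-likelihood ratio of variance $1-\delta$ against variance $1$ is
$$F_k(v)=\frac m2\log(1+\omega_k)-\frac{\omega_k|v|^2}{2(1+\sigma_k^2)},\qquad\omega_k=\frac{\delta}{1-\delta+\sigma_k^2}\le2\delta.$$
Define the deterministic numbers $\bar F_k=\frac m2\big(\log(1+\omega_k)-\omega_k\Pi_k\big)$.

Let $\ell$ be the first index with $s_\ell\ge1$. Then $s_\ell\le2$, $\ell+1\le L$, $\phi_\ell\ge\pi/4$ and $\omega_\ell\ge\delta/2$. The bound $\cos^2x\le e^{-x^2}$ on $[0,\pi/2]$ and Cauchy–Schwarz give
$$\Pi_\ell\le e^{-\pi^2/(16L)}\le1-2\delta.$$
Therefore
$$\bar F_\ell\ge\frac m2\,\omega_\ell\Big(1-\Pi_\ell-\frac{\omega_\ell}2\Big)\ge\frac{m\delta^2}4=4\Gamma L.$$
The running maximum of $0,\bar F_0,\dots,\bar F_\ell$ thus has a jump of size at least $4\Gamma$, at some index $i\le\ell$. Put $\Theta=\bar F_i-2\Gamma$. Then
$$2\Gamma\le\Theta\le m,\qquad\bar F_k\le\Theta-2\Gamma\ \ (k<i),\qquad\bar F_i=\Theta+2\Gamma.\tag{14}$$
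Also $s_i\le2$, so $i<j$.

**Step 2: the data.** In the plane, let
$$P_0=(0,\beta),\qquad P_\pm=(\pm\beta/2,0),\qquad P_1=(0,\gamma).$$
Note that $\gamma P_0=\beta P_1$. Write $[P]$ for the unit point mass at $P$.

Let $\varphi$ be the density of $\mathcal N(0,1/(\beta\Lambda))$. For $|y|\le\eta$ put
$$h(y)=\tfrac12\big(\gamma^2-(\gamma-\eta)^2-y^2\big)\ge\eta\gamma/2.$$
Let $\Sigma$ be the measure on the segment $\{(y,\gamma-\eta):|y|\le\eta\}$ whose density in $y$ is
$$\exp\big(\eta\gamma\Lambda/16-s_j^2h(y)\big)\,\varphi(y).$$
By (11), its mass is at most one. Define
$$\alpha=e^{-C_2n}\Big([P_0]+e^{-C_1n}\big([P_+]+[P_-]\big)\Big),\qquad\alpha'=[P_1]+\Sigma.$$
Both measures are supported in the upper half of the disc $B(0,\gamma)$ and are symmetric in the first coordinate.

Let $G_V$ be the restriction of $\mathcal N(0,VI_m)$ to $B(0,6\sqrt d)$, without renormalization. On $\mathbb R^2\times\mathbb R^m$ define
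$$Z\mu=[P_0]\otimes G_1+e^{-\Theta}\alpha\otimes G_{1-\delta},\qquad Zp=Z\mu+e^{-\Theta}\alpha'\otimes G_{1-\delta},$$
where $Z$ makes $p$ a probability measure. We call $[P_0]\otimes G_1$ the *visible* part and the rest the *hidden* part.

We check that $(p,\mu)\in\mathcal P_d$. We have $Z=1+o(1)$, $w=1-o(1)$ and $\operatorname{supp}p\subseteq B(0,7\sqrt d)$. Moreover
$$K=\{P_0,P_+,P_-\}\times B(0,6\sqrt d).$$
For $v\in B(0,6\sqrt d)$ and $r\le1$, the set $B(v,r)\cap B(0,6\sqrt d)$ contains a ball of radius $r/2$, and hence a cube of side $r/\sqrt m$. So for $y\in K$,
$$\mu(B(y,r))\ge\tfrac12e^{-\Theta-(C_1+C_2)n}(2\pi)^{-m/2}e^{-36d}(r/\sqrt m)^m\ge(r/d)^d.$$

The truncation has a negligible effect. Suppose $V\in\{1,1-\delta\}$ and
$$|v|^2\le3m(1+\sigma^2).\tag{15}$$
The posterior of $\mathcal N(0,VI_m)$ at $(v,\sigma)$ is Gaussian, with mean of norm at most $\sqrt{3m}$ and covariance at most $I_m$. By Gaussian concentration, it gives mass at most $e^{-4d}$ to the complement of $B(0,6\sqrt d)$. Hence replacing $\mathcal N(0,VI_m)$ by $G_V$ changes the log-likelihood by at most $e^{-d}$. By Cauchy–Schwarz, it also changes the posterior mean by at most $e^{-d}$.

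**Step 3: the sampler switches to the hidden part.** Write $z_k=(x_k,t_k,v_k)\in\mathbb R\times\mathbb R\times\mathbb R^m$. Put $u_k=s_k(x_k,t_k)$ and $\zeta=s_0v_0$, so that $u_0$ and $\zeta$ are standard Gaussian vectors. We work on the event
$$|u_0|\le\sqrt\Delta,\qquad\big||\zeta|^2-m\big|\le L\Gamma.$$
It has probability $1-o(1)$, because $\Delta\to\infty$ and $L\Gamma$ is of order $d^{2/3}$. The rest of the proof is deterministic.

Let $W_k$ denote the first two coordinates of $M_{\sigma_k}(z_k)$. Then
$$u_{k+1}=u_k+(s_{k+1}-s_k)W_k,\qquad|W_k|\le2\gamma^2.\tag{16}$$
In particular, $|u_k|\le\sqrt n+2\gamma^2s_k$. The likelihood of a planar point $P$ is proportional to $\exp(s_k\langle u_k,P\rangle-s_k^2|P|^2/2)$. Consequently, for any $E\ge1$:
$$\text{if }s_k\le E\sqrt n,\text{ any two points of }B(0,\gamma)\text{ have likelihood ratio at most }e^{8\gamma^3E^2n}.\tag{17}$$

Let $\chi_k$ be $e^\Theta$ times the likelihood ratio of $G_1$ against $G_{1-\delta}$ at $(v_k,\sigma_k)$. The planar marginals of the posteriors of $\mu$ and $p$ are exactly the posteriors of the planar measures
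$$\chi_k[P_0]+\alpha\qquad\text{and}\qquad\chi_k[P_0]+\alpha+\alpha'.$$
In both, $\chi_k[P_0]$ represents the visible part. We claim that
$$\chi_k\ge e^{3\Gamma/2}\quad(k<i),\qquad\chi_k\le e^{-3\Gamma/2}\quad(i\le k\le N).\tag{18}$$

Define a reference trajectory $\tilde v_k$ by $\tilde v_0=v_0$ and (12), with $V=1$ for $k<i$ and $V=1-\delta$ for $k\ge i$. For $k\le i$,
$$|F_k(\tilde v_k)-\bar F_k|\le\delta L\Gamma=\Gamma/6.$$

For $k\ge i$ put
$$g_k=\frac1{1+\omega_k},\qquad R_k=\frac{|\tilde v_k|^2}{m(1-\delta+\sigma_k^2)}.$$
Both sequences are nonincreasing, the second by (13). Also
$$F_k(\tilde v_k)=\tfrac m2\big(-\log g_k-R_k(1-g_k)\big).$$
Since $F_i(\tilde v_i)>0$ and $\log(1+\omega_i)\le\omega_i$, we have $R_ig_i=|\tilde v_i|^2/(m(1+\sigma_i^2))<1$. The function $g\mapsto-\log g-R_i(1-g)$ is therefore decreasing on $(0,g_i]$. It follows that $F_k(\tilde v_k)\ge F_i(\tilde v_i)$ for $k\ge i$. With (14), this gives
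$$F_k(\tilde v_k)\le\Theta-\tfrac{11}6\Gamma\quad(k<i),\qquad F_k(\tilde v_k)\ge\Theta+\tfrac{11}6\Gamma\quad(k\ge i).\tag{19}$$
The same computations give $|\tilde v_k|^2\le2m(1+\sigma_k^2)$ for all $k$.

We now prove (18) together with $|v_k-\tilde v_k|\le ke^{-\Gamma/2}$, by induction. Suppose the latter bound holds at $k$. Then (15) holds for $v_k$, and $\log\chi_k=\Theta-F_k(\tilde v_k)+o(1)$. So (19) gives (18) at $k$. Recall that $\Gamma\ge2C_2n$.

- If $k<i$, then $s_k\le2$. By (17), the hidden part has posterior mass at most $5e^{8\gamma^3n}/\chi_k\le e^{-\Gamma}$, under both $\mu$ and $p$.
- If $k\ge i$, compare the visible part with the atom of $\alpha$ at the same planar point $P_0$. The visible part has posterior mass at most $\chi_ke^{C_2n}\le e^{-\Gamma}$, under both $\mu$ and $p$.

In either case, the last $m$ coordinates of $M_{\sigma_k}(z_k)$ differ from $Vv_k/(V+\sigma_k^2)$ by $O(\sqrt d\,e^{-\Gamma}+e^{-d})\le e^{-\Gamma/2}$. Here $V$ is the value used by the reference trajectory. Since the multiplier in (12) lies in $[0,1]$, the induction closes.

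For $k\ge i$ we now have $\chi_k\le e^{-C_2n}$. Together with (17) and the definitions of $C_1$ and $C_2$, this gives two facts for $k\ge i$:

- **(a)** If $s_k\le\sqrt n$, the points $P_\pm$ have total posterior mass at most $2e^{-n}$ under $\mu$.
- **(b)** If $s_k\le D\sqrt n$, the target class has posterior mass at most $4e^{-n}$ under $p$.

**Step 4: step $j$ erases the first coordinate.** Let $i\le k\le j$. The posterior odds of $\Sigma$ against $[P_1]$ are
$$Q_k=\int_{-\eta}^{\eta}\exp\Big(\frac{\eta\gamma\Lambda}{16}-(s_j^2-s_k^2)h(y)+s_ku_k^{(1)}y-s_k\eta\,u_k^{(2)}\Big)\varphi(y)\,dy.$$
Let $\bar y_k\in[-\eta,\eta]$ be the posterior mean of $y$ on the segment. By (a), (b) and $\gamma P_0=\beta P_1$,
$$W_k=\beta\,\frac{Q_k}{1+Q_k}\,(-\bar y_k,\ \eta)+O(e^{-n}).\tag{20}$$

We show by induction that
$$\max\big\{|u_k^{(1)}|,|u_k^{(2)}|\big\}\le\beta\eta\Delta/2\qquad(i\le k\le j).\tag{21}$$
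By (16), $|u_i|\le\sqrt\Delta+4\gamma^2=o(\Delta)$. Suppose (21) holds at an index $k$ with $s_k\le s_j-\Delta/4$. Then $s_j^2-s_k^2\ge\Lambda/4$, so
$$\log Q_k\le\frac{\eta\gamma\Lambda}{16}-\frac{\eta\gamma\Lambda}8+\beta\eta^2\Lambda\le-\frac{\eta\gamma\Lambda}{32}.$$
By (11) and (20), all such steps together move $u$ by $O(\sqrt n\,e^{-c_1\Lambda})=o(1)$. Over the remaining steps before $j$, the increments $s_{k+1}-s_k$ sum to at most $\Delta/4$. These steps move each coordinate of $u$ by at most $\beta\eta\Delta/4+o(1)$ in total. This proves (21).

At $k=j$, (21) and the symmetry of $\varphi$ give $Q_j\ge\frac12e^{\eta\gamma\Lambda/32}$. The posterior on the segment is proportional to $e^{s_ju_j^{(1)}y}\varphi(y)$. It is therefore
$$\mathcal N\Big(\frac{u_j^{(1)}}{\beta\Delta},\ \frac1{\beta\Lambda}\Big)\quad\text{conditioned on }[-\eta,\eta].$$
By (21), the unconditioned mean lies in $[-\eta/2,\eta/2]$. Hence
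$$\bar y_j=\frac{u_j^{(1)}}{\beta\Delta}+O\big(e^{-\beta\eta^2\Lambda/8}\big).$$
Substitute this in (20) and (16). The term $u_j^{(1)}$ cancels, leaving $u_{j+1}^{(1)}=O(\Delta e^{-c_1\Lambda})$. Since $\Delta\le s_{j+1}$, (11) and the choice of $A$ give
$$|x_{j+1}|=O(e^{-c_1\Lambda})=O(e^{-3L^2}).$$

**Step 5: the sampler stays away from $K$.** We have $s_k\le2^L$ for all $k$. By Lemma A.4,
$$|x_{k+1}|\le(1+2\gamma^34^L)|x_k|\le e^{2L}|x_k|.$$
At most $L$ steps remain, so $|x_N|=O(e^{-L^2})$. Thus $(x_N,t_N)$ is at distance at least $\beta/4$ from $P_+$ and $P_-$.

It remains to stay away from $P_0$. We show that $t_k\le\beta/8$ for all $k\ge j$. This holds at $k=j$, by (21) and $\Delta\le s_j$. Since $t_{k+1}$ is a convex combination of $t_k$ and $W_k^{(2)}$, it suffices to show that $t_k\le\beta/8$ implies $W_k^{(2)}\le\beta/8$. Recall that all data points have a nonnegative second coordinate.

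If $s_k\le D\sqrt n$, then (b) gives
$$W_k^{(2)}\le\gamma\beta-\beta(\gamma-\eta)(1-4e^{-n})\le\beta/8.$$

Now let $s_k>D\sqrt n$. The squared distance from $(x_k,t_k)$ to $P_0$ exceeds the squared distance to the nearer of $P_\pm$ by at least $\frac34\beta^2-2\beta t_k\ge\beta^2/2$. So the posterior mass of $P_0$ under $\mu$ is at most $2e^{C_1n-s_k^2\beta^2/4}\le2e^{-n}$. Hence $W_k^{(2)}\le2\gamma\beta e^{-n}\le\beta/8$.

We conclude that $\operatorname{dist}(z_N,K)\ge\beta/4$ with probability $1-o(1)$. ∎

### B.2 Proof of Theorem 3.3

**The data.** Put $\beta=\gamma-1$ and $\eta=\beta/(4\gamma)<1/4$. All cubes are translates of $[-\eta,\eta]^3$, with centers
$$\text{target: }(\pm3,0,2\eta),\ (0,\pm3,-2\eta);\qquad\text{others: }(0,\pm1,1),\ (\pm1,0,-1).$$
Both classes are invariant under a sign change of either of the first two coordinates. They are also invariant under the isometry
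$$\iota(y^{(1)},y^{(2)},y^{(3)})=(y^{(2)},y^{(1)},-y^{(3)}),$$
which exchanges the upper and lower cubes.

Let $J=\beta(1-\eta)-\gamma\eta>0$. Fix $\bar a\in(0,\kappa/8]$ so small that $t_*:=\bar aJ/(2-\bar a)\le\eta/4$. In this proof the constants $c,C$ may depend on $\gamma$ and $\bar a$, and asymptotic notation refers to $\sigma\to0$.

**The denoiser near the axis.** Consider $z=(x_1,x_2,t)$ in the region
$$|x_1|,|x_2|\le\sigma^2,\qquad t_*/4\le t\le2t_*.\tag{22}$$
Every target point is at distance at least $2.7$ from $z$, and every other data point is within distance $2$. So the target class has posterior mass $O(e^{-c/\sigma^2})$ under $p$.

For $y$ in an upper cube we have $y^{(3)}\ge\eta$. The likelihood of $\iota(y)$ is then at most $Ce^{-2t\eta/\sigma^2}$ times that of $y$. So the lower cubes have posterior mass $O(e^{-c/\sigma^2})$, under both $\mu$ and $p$.

The upper pair of cubes in each class carries a product measure. Let $f_0$ be the uniform law on $[-\eta,\eta]$, and let $f_1$ be the uniform law on $\{y:\ 1-\eta\le|y|\le1+\eta\}$. Put $\psi_\sigma=\gamma m_{f_0,\sigma}-\beta m_{f_1,\sigma}$. Uniformly on (22),
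$$M^{(2)}_\sigma(z)=\psi_\sigma(x_2)+O(e^{-c/\sigma^2}),\qquad M^{(3)}_\sigma(z)=-J+o(1).\tag{23}$$
The second formula holds because $t$ lies below both $[\eta,3\eta]$ and $[1-\eta,1+\eta]$, so the posteriors on these intervals concentrate at their left endpoints.

We have $\psi_\sigma(0)=0$ and
$$\psi_\sigma'(0)\le\frac{\gamma\eta^2-\beta(1-\eta)^2}{\sigma^2}\le-\frac\beta{2\sigma^2},\qquad|\psi_\sigma''|\le C\sigma^{-4}.$$
The last bound holds because the second derivative of a one-dimensional posterior mean is a third central moment divided by $\sigma^4$.

**Short and long steps.** A *long* step has $a=\bar a$. A *short* step at noise level $\sigma$ has
$$a=\frac1{1-\psi_\sigma'(0)}=O(\sigma^2).$$
This choice makes $1-a+a\psi'_\sigma(0)=0$. By (23) and Taylor's theorem, a short step from (22) produces a new second coordinate $x_2'$ with
$$|x_2'|\le C\sigma^{-4}x_2^2+Ce^{-c/\sigma^2}.\tag{24}$$
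It changes $t$ by $O(\sigma^2)$. A long step from (22) sends $t$ to
$$-t_*+(1-\bar a)(t-t_*)+o(1).$$
By Lemma A.4, every step multiplies each of $|x_1|$ and $|x_2|$ by at most $C\sigma^{-2}$. By the symmetry $\iota$, the same statements hold for negative $t$, with $x_1$ and $x_2$ exchanged.

**The grid.** Begin with finitely many steps that satisfy (3) and $a_k\le\bar a$, until the noise level is as small as required below. Then repeat the cycle *short, long, short, long* forever.

For (4), a step of size $a\le\bar a$ corresponds to $\Delta_k=(2+o(1))\,a\,(T-t_k)$. So (3) holds, consecutive noise levels have ratio at least $1/2$, and the long steps ensure that $t_k\to T$. For DDIM (2), set $\sigma_{k+1}=(1-a_k)\sigma_k$. In both cases the grid does not depend on the trajectory.

**An invariant family of boxes.** Let $I=[t_*/2,3t_*/2]$ and $\mathcal B_\sigma=[-\sigma^{16},\sigma^{16}]^2\times I$. Start a cycle at level $\sigma$ from a point of $\mathcal B_\sigma$. All noise levels in the cycle lie in $[\sigma/16,\sigma]$.

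For small $\sigma$, the first two steps take $t$ from $I$ into $-I$, and the last two take it back into $I$. By (24) and Lemma A.4, the other coordinates obey the following bounds, up to constant factors.

| | start | after short | after long | after short | after long |
|---|---|---|---|---|---|
| $\lvert x_1\rvert$ | $\sigma^{16}$ | $\sigma^{14}$ | $\sigma^{12}$ | $\sigma^{20}$ | $\sigma^{18}$ |
| $\lvert x_2\rvert$ | $\sigma^{16}$ | $\sigma^{28}$ | $\sigma^{26}$ | $\sigma^{24}$ | $\sigma^{22}$ |

Each intermediate point lies in (22) or in its image under $\iota$, so the estimates apply at every step. For small $\sigma$, the cycle therefore maps $\mathcal B_\sigma$ into $\mathcal B_{\sigma'}$, where $\sigma'\ge\sigma/16$ is its final noise level. A trajectory that starts the first cycle in its box stays at distance at least $2$ from $K$ forever.

Finally, each initial step is a map $z\mapsto(1-a)z+aM_\sigma(z)$ with $a<1$ and $M_\sigma$ bounded and continuous. Such a map is surjective, by Brouwer's fixed point theorem. So the initial points that are sent into the interior of the first box form a nonempty open set. ∎

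### B.3 Proof of Proposition 3.4

Write $U_k=U_{\mu,\sigma_k}(z_k)$, $G_k=|m_{\mu,\sigma_k}(z_k)-z_k|$ and $S_k=S_{\mu,\sigma_k}(z_k)$. By (7) and (8),
$$U_{k+1}\le U_k-\big(1-(1-a_k)^2\big)G_k^2\le U_k-a_kG_k^2.$$
So $U_k$ decreases to a limit $U_\infty\ge0$, and $\sum_ka_kG_k^2<\infty$. By (7) and (9), both $\operatorname{dist}(z_k,K)^2$ and $G_k^2+S_k$ converge to $U_\infty$.

Suppose $U_\infty>0$. Then $S_k\ge U_\infty/2$ outside a set of indices over which $\sum a_k$ is finite. The Jacobian of step $k$ is $(1-a_k)I+a_k\nabla m_{\mu,\sigma_k}$. Its log-determinant is at least
$$d\log(1-a_k)+\log\Big(1+\frac{a_kS_k}{\sigma_k^2}\Big)\ge a_k\Big(\log\Big(1+\frac{S_k}{\sigma_k^2}\Big)-2d\Big).$$
Since $\sigma_k\to0$ and $\sum a_k=\infty$, these terms sum to $+\infty$. Thus the Jacobian determinant of $\Psi_k:z_0\mapsto z_k$ tends to infinity at every $z_0$ with $U_\infty>0$.

Each step is strongly monotone, hence injective. It also maps any ball $B\supseteq K$ into itself. Therefore $\int_B\det\nabla\Psi_k\le\operatorname{vol}(B)$ for all $k$. By Fatou's lemma, $U_\infty=0$ almost everywhere in $B$. ∎

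## C Proofs for guided DDPM

### C.1 Proofs of Theorem 4.1 and Corollary 4.2

Write $b_k=b(\sigma_k)$ and $S_k=S_{\mu,\sigma_k}(z_k)$. Lemma A.3 gives the pathwise bound
$$\operatorname{dist}(z_{k+1},K)\le\lambda(a_k)\big(\operatorname{dist}(z_k,K)+b_k\big)+\sqrt{S_k}+a_k|e_k|+\tau_k|\xi_k|.\tag{25}$$
By (7) and (9), $\sqrt{S_k}\le\operatorname{dist}(z_k,K)+b_k$. So every $r_k$ is finite.

For $k\ge1$, $z_k$ is the sum of $\tau_{k-1}\xi_{k-1}$ and a vector independent of $\xi_{k-1}$. Lemmas A.1 and A.2 give
$$\mathbb E S_k\le\sigma_k^2d+\frac{\sigma_k^2\sqrt d}{\tau_{k-1}}(r_k+b_k).\tag{26}$$
Using $\sqrt{xy}\le cx+y/(4c)$, we obtain
$$\big\|\sqrt{S_k}\big\|_2\le\sigma_k\sqrt d+c(r_k+b_k)+\frac{\sigma_k^2\sqrt d}{4c\,\tau_{k-1}}.$$
Now take $L^2$ norms in (25). The coefficient of $r_k$ is $\lambda(a_k)+\theta a_k+c\le1-c$, and the coefficient of $b_k$ is at most one. This proves (5). ∎

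For the corollary, take $a=1/(2\gamma)$, $\theta=1/2$ and $c=1/(8\gamma)$. Then
$$\lambda(a)+\theta a=1-2c,\qquad\sigma_k\le(1-2c)^k\sigma_0,\qquad\tau_{k-1}=\sigma_k/\sqrt{2\gamma}.$$
Put $r=c\varepsilon/2=\varepsilon/(16\gamma)$ and $F=\sqrt{2H(r)}+5\gamma^{3/2}\sqrt d$. For $k\ge1$, (5) gives
$$r_{k+1}\le(1-c)r_k+r+F\sigma_0(1-2c)^k.$$
Summing the geometric series yields
$$r_N\le\frac\varepsilon2+(1-c)^{N-1}\Big(r_1+\frac{F\sigma_0}c\Big).$$
By (25), $r_1\le2(r_0+b_0)+\sigma_0\sqrt d$, and $r_0\le R+\sigma_0\sqrt d$. Hence
$$r_1+F\sigma_0/c\le C\gamma^{5/2}\big(R+\sigma_0\sqrt{d+H(r)}\big),$$
and the stated bound on $N$ follows. On $\mathcal P_d$ we can take $R=7\sqrt d$, and $H(r)\le d\log(d/r)$. ∎

### C.2 Proof of Theorem 4.3

**Part 1.** There is $c>0$ such that $\lambda(a_k)\le1-2c$ for all large $k$. By (5), the sequence $r_k$ is bounded. By (26), $\sum_k\mathbb ES_k<\infty$. Also $\sum_k\mathbb E|\tau_k\xi_k|^2<\infty$. So almost surely $S_k\to0$ and $\tau_k\xi_k\to0$. On this event, (25) reads
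$$\operatorname{dist}(z_{k+1},K)\le(1-2c)\operatorname{dist}(z_k,K)+o(1),$$
which forces $\operatorname{dist}(z_k,K)\to0$.

**Part 2.** Put $x_*=2a(\gamma-1)/(2-a)$. The condition $a(2\gamma-1)>2$ says exactly that $x_*>1$. Let
$$\delta=\frac{x_*-1}2,\qquad I=[x_*-\delta,x_*+\delta],\qquad\delta'=\frac{(1-|1-a|)\,\delta}3>0.$$
Let $p$ be uniform on the three intervals of radius $\eta$ centered at $-2$, $0$ and $2$, with the middle one as the target. Choose $\eta<\min\{1/2,\delta\}$ so small that $a(2\gamma-1)\eta\le\delta'$.

Let $z\in I$, so that $z\ge1+\delta$. Every point of the right interval is closer to $z$ than every point of the other two, by a uniform margin. Hence, uniformly on $I$,
$$|M_{\sigma_k}(z)+2(\gamma-1)|\le(2\gamma-1)\eta+o(1).$$
Note that $(1-a)x_*-2a(\gamma-1)=-x_*$. So for all $k$ beyond some $k_0\ge1$, $z_k\in I$ implies
$$|z_{k+1}+x_*|\le|1-a|\,\delta+2\delta'+|\tau_k\xi_k|.$$
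If $|\tau_k\xi_k|\le\delta'$, then $z_{k+1}\in-I$. By symmetry, the same bound on the noise takes $-I$ into $I$.

Enlarge $k_0$ so that $\sum_{k\ge k_0}\tau_k^2<\delta'^2$. By Chebyshev's inequality and a union bound, with positive probability $|\tau_k\xi_k|\le\delta'$ for all $k\ge k_0$. The event $z_{k_0}\in I$ is independent of this one, and it has positive probability because $\tau_{k_0-1}>0$. On the intersection, $|z_k|\ge1$ for all $k\ge k_0$, so $\operatorname{dist}(z_k,K)\ge1/2$. ∎

### C.3 Proof of Theorem 4.4

Here $M_\sigma=m_{p,\sigma}$. Write $U_k=U_{p,\sigma_k}(z_k)$, $G_k=|m_{p,\sigma_k}(z_k)-z_k|$ and $S_k=S_{p,\sigma_k}(z_k)$. We have $\sigma_{k+1}^2=(1-a)\sigma_k^2$ and $\tau_k^2=a\sigma_{k+1}^2$. By (8),
$$\begin{aligned}\mathbb E[U_{k+1}\mid z_k]&\le(1-a)^2G_k^2+d\tau_k^2+S_k+(1-a)(U_k-G_k^2-S_k)\\&=(1-a)U_k+a\big(S_k-(1-a)G_k^2\big)+ad\,\sigma_{k+1}^2.\end{aligned}$$
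Each $z_k$, including $z_0$, contains an independent Gaussian summand with standard deviation at least $\sigma_k\sqrt a$ in every coordinate. Lemma A.2 therefore gives
$$\mathbb ES_k\le\sigma_k^2d+\sigma_k\sqrt{d/a}\,\|G_k\|_2\le(1-a)\,\mathbb EG_k^2+\sigma_k^2d\Big(1+\frac1{4a(1-a)}\Big).$$
Combine the two displays and use $a\le1/2$:
$$\frac{\mathbb EU_{k+1}}{\sigma_{k+1}^2}\le\frac{\mathbb EU_k}{\sigma_k^2}+d\Big(\frac a{1-a}+\frac1{4(1-a)^2}+a\Big)\le\frac{\mathbb EU_k}{\sigma_k^2}+3d.$$
Taking $\pi=p$ in (10) gives $\mathbb EU_0\le\mathbb E|Y|^2+d\sigma_0^2$. By (7), $\operatorname{dist}(z_N,\operatorname{supp}p)^2\le U_N$. Summing over $k<N$ and multiplying by $\sigma_N^2=(1-a)^N\sigma_0^2$ completes the proof. ∎
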